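\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\gmax}{\gamma_{\max}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of the KL Divergence Bounds for Stochastic Diffusion Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A score-based diffusion model can be sampled with any amount $\gamma(\tau)\geq0$ of injected noise. Schaeffer, Rosa and Valle bounded the Kullback-Leibler (KL) divergence between the generated and target distributions in terms of $\gamma$, the score error and the log-Sobolev constants of the target. We give a shorter proof of their bounds, with the same constants and under weaker hypotheses. The two Fokker-Planck equations say that two vector fields in space-time are divergence free, and we apply the divergence theorem once to a combination of these fields. No cutoff functions or Gaussian estimates are needed. We also reprove their theorem that, for scalar Gaussian data, the optimal $\gamma$ switches at most once, replacing Pontryagin's principle by a comparison of three schedules.
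\end{abstract}

\tableofcontents

\section{Introduction}\label{sec: intro}

Score-based diffusion models \cite{song,karras} turn data into noise by a stochastic differential equation (SDE) in $\mathbb{R}^n$,
\begin{equation}\label{forward}
    dX_t=f(X_t,t)\,dt+g(t)\,dW_t,\qquad 0\leq t\leq T,
\end{equation}
and generate samples by retracing its densities $p_t$ backwards. A bar will denote time reversal, as in $\bar p_\tau=p_{T-\tau}$. When the score $\nabla\log\bar p_\tau$ is known up to an error $\epsilon_\tau$, the sampler is
\begin{equation}\label{reverse}
    d\tilde X_\tau=\Big(-\bar f+\tfrac12\bar g^2(1+\gamma)(\nabla\log\bar p+\epsilon)\Big)(\tilde X_\tau,\tau)\,d\tau+\sqrt{\gamma}\,\bar g\,dW_\tau .
\end{equation}
The stochasticity function $\gamma(\tau)\geq0$ is chosen by the user, and $\gamma\equiv0$ gives the probability flow ODE. We write $\tilde p_\tau$ for the density of $\tilde X_\tau$ and measure the sampling error by
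\[
    H(\tau):=H(\tilde p_\tau|\bar p_\tau)=\int\tilde p_\tau\log\frac{\tilde p_\tau}{\bar p_\tau}\,dx .
\]

The main result of Schaeffer, Rosa and Valle \cite[Theorem 2]{SRV} consists of two bounds on $H(\tau)$. Both show how stochasticity damps past errors, at a rate given by a log-Sobolev inequality (LSI), while it magnifies the current score error. Their Theorem 1 treats the case $\epsilon=0$.

Most of the work in their proof goes into a formula for $H'$. They localize $H$ with a cutoff function, differentiate, integrate by parts, control the cutoff error by two-sided Gaussian bounds on both densities, pass to the limit, and show that the limit is continuous in time. The formula is then applied on each interval of continuity of $\gamma$. For Theorem 1 they also derive the Gaussian bounds for $\bar p$, assuming a linear drift and sub-Gaussian data.

In this work we replace these steps by one application of the divergence theorem. Each density, together with its current, is a divergence-free vector field in space-time. Call these fields $P$ and $Q$, and let $\ell=\log(\tilde p/\bar p)$. The field
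\[
    Z=(1+\ell)P-e^{\ell}Q
\]
has the integrand of $H$ as its time component and the integrand of $H'$ as its divergence. It is bounded by $\tilde p$ times a polynomial, so it has no flux at infinity as soon as $\tilde p$ has finite moments.

Section \ref{sec: background} fixes the hypotheses. Section \ref{sec: bounds} carries out this argument and deduces the bounds for exact scores (Section \ref{sec: exact}) and approximate scores (Section \ref{sec: approx}). The two bounds of the main theorem come from a single differential inequality. Section \ref{sec: example} gives an independent elementary proof of the one-switch theorem of \cite{SRV}. Theorems \ref{thm exact}--\ref{thm switch} carry the same numbers as in that paper. Appendix \ref{app} justifies the passage to the initial time $\tau=0$, a step left implicit in \cite{SRV}. A reader who grants that $H$ is continuous at $0$ may skip it.

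\subsection{Related work}

The formula for $H'$ is known. It appears in \cite[Lemma C.1]{CLL} and, closest to the form used here, in \cite[Lemmas 2.21 and 2.22]{ABV}. From the latter we take the idea of treating Fokker-Planck equations as transport equations. The formula is derived there without conditions at infinity, and as a formal computation it takes only a few lines.

The length of a complete proof lies in justifying that computation. Besides the cutoff argument of \cite[Lemma A.1]{SRV}, one can assume weighted integrability of the time derivatives of the densities, as in \cite{KTV}, but this is not among the hypotheses of \cite{SRV}. Weak solutions are treated in \cite{BRS} and \cite{HZ}, for nondegenerate noise. This excludes samplers in which $\gamma$ vanishes.

Combining the formula with a time-dependent LSI goes back at least to \cite{CM}. For diffusion models with $\gamma\equiv1$ this is done in \cite{Nie} for exact scores and in \cite{Dupuis} for approximate scores. Like \cite{SRV} and \cite{Dupuis}, we divide the Fisher information between the LSI and Young's inequality.

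Our other ingredients are also classical. Pointwise relative entropy identities for two solutions of a linear equation are developed in \cite{MMP}. The absence of flux at infinity for integrable fields is the idea of Gaffney's Stokes theorem \cite{Gaffney}. Appendix \ref{app} uses a variant of the skew divergence \cite{Lee}, and Section \ref{sec: example} is in the spirit of the bathtub principle \cite[Theorem 1.14]{LL}. We prove what we need of each.

In comparison with these works, our contribution is the economy of the proof. It covers degenerate and discontinuous $\gamma$ with no extra step, and it needs no lower bound on either density and no tail bound on the target.

\section{Background}\label{sec: background}

\subsection{Reverse-time equations}

As in \cite{SRV}, $f$ and $g$ are smooth, and $f$ is Lipschitz in $x$ uniformly in time. Put
\[
    \kappa=\tfrac12\bar g^2,\qquad w=\nabla\log(\tilde p/\bar p).
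\]
In reverse time, the Fokker-Planck equations of \eqref{forward} and \eqref{reverse} read
\begin{equation}\label{FP}
\begin{aligned}
    \partial_\tau\bar p&=\nabla\cdot(\bar f\bar p)-\kappa\Delta\bar p,\\
    \partial_\tau\tilde p&=-\nabla\cdot\Big(\big(-\bar f+\kappa(1+\gamma)(\nabla\log\bar p+\epsilon)\big)\tilde p\Big)+\kappa\gamma\Delta\tilde p .
\end{aligned}
\end{equation}
Since $\Delta p=\nabla\cdot(p\nabla\log p)$, they are the continuity equations $\partial_\tau\bar p+\nabla\cdot(\bar pv)=0$ and $\partial_\tau\tilde p+\nabla\cdot(\tilde pu)=0$, with velocities
\begin{equation}\label{velocities}
    v=-\bar f+\kappa\nabla\log\bar p,\qquad u=v+\kappa\big((1+\gamma)\epsilon-\gamma w\big).
\end{equation}

We work under the following hypotheses.
\begin{enumerate}[label={(H\arabic*)}]
    \item\label{H1} The probability densities $\tilde p,\bar p$ are positive, belong to $C^{2,1}(\mathbb{R}^n\times(0,T))$ and solve \eqref{FP} for almost every $\tau$. As $\tau\downarrow0$ they converge almost everywhere to the initial probability densities $\tilde p_0,\bar p_0$.
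    \item\label{H2} The function $\gamma\geq0$ is measurable and locally bounded on $(0,T)$. The error $\epsilon$ is jointly measurable and $C^1$ in $x$.
    \item\label{H3} Locally uniformly in $\tau\in(0,T)$, the fields $\epsilon$, $\nabla\log\tilde p$ and $\nabla\log\bar p$ grow at most polynomially in $x$, and each moment of $\tilde p_\tau$ is bounded.
\end{enumerate}
These hold in the setting of \cite[Theorems 1 and 2]{SRV}, where $\gamma$ is piecewise continuous and the Gaussian upper bound on $\tilde p$ gives the moments. We read the growth conditions of that paper as locally uniform in time, as its proof does. We also suppose that $H(0)<\infty$, since otherwise the bounds say nothing.

\subsection{Logarithmic Sobolev inequalities}

A positive continuous density $q$ satisfies an LSI with constant $C_{\mathrm{LSI}}$ if
\[
    \Ent_q(\varphi^2):=\int\varphi^2\log\frac{\varphi^2}{\int\varphi^2q}\,q\,dx\leq2C_{\mathrm{LSI}}\int|\nabla\varphi|^2q\,dx
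\]
for all $\varphi\in C^1\cap L^2(q)$. By the usual approximation, it is equivalent to require this of smooth $\varphi$ only. Let $C(s)=1/C_{\mathrm{LSI}}(s)$ if $\bar p_s$ satisfies an LSI with constant $C_{\mathrm{LSI}}(s)$, and $C(s)=0$ otherwise.\footnote{We take $C$ measurable, as the statements require. It is locally bounded: for a fixed nonzero $\varphi\in C_c^\infty$, it is at most $2\int|\nabla\varphi|^2\bar p_s\,dx/\Ent_{\bar p_s}(\varphi^2)$, which is continuous in $s$.} The choice $\varphi^2=\tilde p_s/\bar p_s$ gives
\begin{equation}\label{LSI}
    2C(s)H(s)\leq E_{\tilde p_s}\big[|w_s|^2\big].
\end{equation}

\section{KL divergence evolution and bounds}\label{sec: bounds}

The following statement concerns two arbitrary continuity equations. The densities need not be normalized.

\begin{proposition}\label{prop balance}
Let $p,q$ be positive $C^1$ functions on $[\sigma,\tau]\times\mathbb{R}^n$ such that, for almost every $s$,
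\[
    \partial_sp+\nabla\cdot(pu)=0,\qquad\partial_sq+\nabla\cdot(qv)=0,
\]
where $u,v$ are measurable and $C^1$ in $x$. Put $\ell=\log(p/q)$. Suppose that, uniformly in $s$, the fields $u,v,\nabla\ell$ grow at most polynomially and each moment of $p_s$ is bounded. Then
\begin{equation}\label{balance}
    \int p_\tau\ell_\tau\,dx-\int p_\sigma\ell_\sigma\,dx=\int_\sigma^\tau\!\!\int p\,(u-v)\cdot\nabla\ell\,dx\,ds .
\end{equation}
\end{proposition}

\begin{proof}
Let $\Div$ be the divergence in $(s,x)$. The fields $P=p\,(1,u)$ and $Q=q\,(1,v)$ satisfy $\Div P=\Div Q=0$ and $P-e^\ell Q=p\,(0,u-v)$. By the product rule, the field
\[
    Z:=(1+\ell)P-e^\ell Q=p\,(\ell,\ \ell u+u-v)
\]
has divergence
\[
    \Div Z=(\partial_s\ell,\nabla\ell)\cdot(P-e^\ell Q)=p\,(u-v)\cdot\nabla\ell .
\]
The function $\ell$ grows at most polynomially, because its gradient does and it is bounded at $x=0$. Hence $Z$ and $\Div Z$ are bounded by $p$ times a polynomial, and so are integrable in $x$, uniformly in $s$.

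Integrate $\Div Z$ over the cylinder $[\sigma,\tau]\times\{|x|\leq R\}$, using the fundamental theorem of calculus in $s$ and the divergence theorem in $x$:
\[
    \Big[\int_{|x|\leq R}p\ell\,dx\Big]_{s=\sigma}^{s=\tau}+\beta(R)=\int_\sigma^\tau\!\!\int_{|x|\leq R}\Div Z\,dx\,ds ,
\]
where $\beta(R)$ is the flux of $Z$ through the lateral boundary. In polar coordinates, $\int_0^\infty|\beta(R)|\,dR\leq\iint|Z|<\infty$. So $\beta(R)\to0$ along some sequence $R\to\infty$, which gives \eqref{balance}.
\end{proof}

Under \ref{H1}--\ref{H3}, the proposition applies to $\tilde p,\bar p$ and the velocities \eqref{velocities}. Thus $H$ is locally absolutely continuous on $(0,T)$ and, almost everywhere,
\begin{equation}\label{derivative}
    H'(s)=E_{\tilde p_s}[G_s],\qquad G:=(u-v)\cdot w=\kappa\big((1+\gamma)\,\epsilon\cdot w-\gamma|w|^2\big).
\end{equation}
The next lemma, proved in Appendix \ref{app}, serves only to reach the initial time.

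\begin{lemma}\label{lemma initial}
Under \ref{H1}--\ref{H3}, $H(\tau)\leq H(0)+\int_0^\tau E_{\tilde p_s}[G_s^+]\,ds$ for $0<\tau<T$, where $G^+=\max(G,0)$.
\end{lemma}

For a measurable function $\delta$ with $0\leq\delta\leq\gamma$, define the damping rate
\[
    \alpha_\delta(s):=C(s)\,\bar g(s)^2\big(\gamma(s)-\delta(s)\big).
\]

\subsection{Exact score functions}\label{sec: exact}

\begin{theorem}\label{thm exact}
Assume \ref{H1}--\ref{H3} with $\epsilon=0$. Then, for $0<\tau<T$,
\[
    H(\tau)\leq e^{-\int_0^\tau\alpha_0}H(0).
\]
The bound also holds at $\tau=T$, with $\tilde p_T,\bar p_T$ the weak limits of $\tilde p_\tau,\bar p_\tau$.
\end{theorem}

\begin{proof}
By \eqref{derivative} and \eqref{LSI}, $H'\leq-\alpha_0H$. Hence $H(\tau)\leq e^{-\int_\sigma^\tau\alpha_0}H(\sigma)$ for $0<\sigma<\tau$. Since $G\leq0$, Lemma \ref{lemma initial} gives $H(\sigma)\leq H(0)$, and we let $\sigma\downarrow0$. The case $\tau=T$ follows because the KL divergence is jointly lower semicontinuous under weak convergence of probability measures on $\mathbb{R}^n$ \cite[Theorem 19]{EH}.
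\end{proof}

The linear drift and the sub-Gaussian data assumed in \cite[Theorem 1]{SRV} are not used.

\subsection{Approximate score functions}\label{sec: approx}

We now prove the main theorem. In each bound, the integrals on the right are understood to converge absolutely, with the expectation written out as an integral in $x$. If $H$ is continuous at $0$, improper integrals are allowed as well.

\begin{theorem}\label{thm main}
Assume \ref{H1}--\ref{H3}, and let $0<\tau<T$. Then
\begin{equation}\label{bound one}
    H(\tau)\leq e^{-\int_0^\tau\alpha_0}H(0)+\frac12\int_0^\tau\bar g(s)^2(1+\gamma(s))\,E_{\tilde p_s}\Big[\epsilon_s\cdot\nabla\log\frac{\tilde p_s}{\bar p_s}\Big]\,e^{-\int_s^\tau\alpha_0}\,ds .
\end{equation}
For every measurable $\delta$ with $0<\delta\leq\gamma$ on $(0,\tau)$,
\begin{equation}\label{bound two}
    H(\tau)\leq e^{-\int_0^\tau\alpha_\delta}H(0)+\frac18\int_0^\tau\frac{\bar g(s)^2(1+\gamma(s))^2}{\delta(s)}\,E_{\tilde p_s}\big[|\epsilon_s|^2\big]\,e^{-\int_s^\tau\alpha_\delta}\,ds .
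\end{equation}
\end{theorem}

\begin{proof}
For \eqref{bound one}, take $\delta=0$ and $F=\kappa(1+\gamma)\,\epsilon\cdot w$. For \eqref{bound two}, take $F=\kappa(1+\gamma)^2|\epsilon|^2/(4\delta)$. In both cases
\[
    G\leq F-\kappa(\gamma-\delta)|w|^2 .
\]
This is an equality in the first case, and it amounts to $|(1+\gamma)\epsilon-2\delta w|^2\geq0$ in the second. By \eqref{derivative} and \eqref{LSI},
\[
    H'+\alpha_\delta H\leq E_{\tilde p_s}[F_s].
\]
Multiplying by $e^{-\int_s^\tau\alpha_\delta}$ and integrating over $[\sigma,\tau]$, we get
\[
    H(\tau)\leq e^{-\int_\sigma^\tau\alpha_\delta}H(\sigma)+\int_\sigma^\tau E_{\tilde p_s}[F_s]\,e^{-\int_s^\tau\alpha_\delta}\,ds .
\]
Both bounds follow on letting $\sigma\downarrow0$, provided that
\begin{equation}\label{initial}
    \limsup_{\sigma\downarrow0}H(\sigma)\leq H(0).
\end{equation}
This is immediate if $H$ is continuous at $0$. Otherwise, absolute convergence of the integrals gives $\int_0^\tau E_{\tilde p_s}|F_s|\,ds<\infty$, and \eqref{initial} follows from Lemma \ref{lemma initial} because $G^+\leq|F|$.
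\end{proof}

\begin{remark}
Suppose that $\alpha_0$ is integrable at $0$ but the last integral in \eqref{bound one} converges only improperly. The proof still gives \eqref{bound one} whenever \eqref{initial} holds. Conversely, \eqref{bound one} implies \eqref{initial} on letting $\tau\downarrow0$. So the argument also covers every such case in which the bound is true.
\end{remark}

\begin{remark}
If the moments of $\bar p$ are locally bounded in time, we may exchange the two densities in Proposition \ref{prop balance}. Both $u-v$ and $\nabla\ell$ change sign, so $\frac{d}{ds}H(\bar p_s|\tilde p_s)=E_{\bar p_s}[G_s]$. This is the formula for the opposite divergence in \cite[Proposition 3.2]{SRV}.
\end{remark}

\section{The analytical example}\label{sec: example}

Consider the scalar example of \cite[Section 5]{SRV}. The data and the prior are Gaussian, $f=0$, and the approximate score is $-(x-\mu)/(a\phi)$, where $\phi$ is the variance of the target and $\mu\in\mathbb{R}$, $a>0$ are constants. Measure time by the decrease of this variance, so that $\phi(s)=\phi(0)-s>0$ on an interval $[0,S]$ and $\bar g=1$. The mean $m$ and the variance $V$ of the linear SDE \eqref{reverse} then satisfy
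\[
    m'=-\frac{1+\gamma}{2a\phi}(m-\mu),\qquad V'=-\frac{1+\gamma}{a\phi}V+\gamma .
\]
With $m(0)$, $V(0)$ and $\gmax>0$ fixed, the problem is to minimize a cost $\Phi(m(S),V(S))$, such as either KL divergence, over measurable schedules $\gamma:[0,S]\to[0,\gmax]$.

Introduce the integrating factor
\[
    K(s)=\exp\Big(-\int_s^S\frac{1+\gamma}{a\phi}\Big).
\]
Then $\big(\sqrt K(m-\mu)\big)'=0$ and $\big(K(V-a\phi)\big)'=(a-1)K$. Since $K(S)=1$, this gives
\begin{align}
    m(S)-\mu&=\sqrt{K(0)}\,(m(0)-\mu),\label{mean}\\
    K(s)\big(V(s)-a\phi(s)\big)&=K(0)\big(V(0)-a\phi(0)\big)+(a-1)\int_0^sK .\label{variance}
\end{align}

\begin{theorem}\label{thm switch}
Let $a\neq1$, let $\Phi$ be $C^1$, and let $\gamma^*$ be an optimal schedule with $\partial_V\Phi\neq0$ at its terminal state. Then $\gamma^*$ agrees almost everywhere with $\gmax\mathbf 1_{[0,s^*]}$ or with $\gmax\mathbf 1_{[s^*,S]}$, for some $s^*\in[0,S]$. If $0<s^*<S$, then
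\begin{equation}\label{threshold}
    \frac{V(s^*)}{\phi(s^*)}=a-\frac{(m(S)-\mu)\,\partial_m\Phi}{2K(s^*)\,\phi(s^*)\,\partial_V\Phi},
\end{equation}
where the derivatives of $\Phi$ are taken at the terminal state.
\end{theorem}

\begin{proof}
Let $\gamma_1=\gmax\mathbf 1_{[0,s_1]}$ and $\gamma_2=\gmax\mathbf 1_{[s_2,S]}$ have the same total noise $\int_0^S\gamma/\phi$ as $\gamma^*$. They spend this total as early and as late as possible, so
\[
    \int_s^S\frac{\gamma_1}{\phi}\leq\int_s^S\frac{\gamma^*}{\phi}\leq\int_s^S\frac{\gamma_2}{\phi}\qquad\text{for all }s .
\]
Suppose that $\gamma^*$ differs from each of $\gamma_1,\gamma_2$ on a set of positive measure. Then each inequality is strict on some interval. Consider the admissible schedules $(1-t)\gamma^*+t\gamma_i$ with $t>0$ small. They leave $K(0)$ unchanged, while $\int_0^SK$ increases slightly for $i=1$ and decreases slightly for $i=2$. By \eqref{mean} and \eqref{variance}, they fix $m(S)$ and move $V(S)$ slightly in opposite directions. As $\partial_V\Phi\neq0$, one of them lowers the cost, a contradiction.

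Now shift an interior switching time $s^*$ by a small amount $t$ of either sign. To the right of both switching times, $K$ is unchanged. To the left of both, it is multiplied by a constant $1+ct+o(t)$, where $c=\pm\gmax/(a\phi(s^*))\neq0$. Between them it changes by $O(t)$. By \eqref{mean} and \eqref{variance}, the cost changes by
\[
    ct\Big(\tfrac12(m(S)-\mu)\,\partial_m\Phi+K(s^*)\big(V(s^*)-a\phi(s^*)\big)\,\partial_V\Phi\Big)+o(t).
\]
At a minimum the bracket vanishes, which is \eqref{threshold}.
\end{proof}

\begin{remark}
In the notation of \cite[Theorem 3]{SRV}, $a$ is $\alpha_\theta$, the costate $p_u$ is $K\,\partial_V\Phi$, and the conserved quantity $C$ is $(m(S)-\mu)\,\partial_m\Phi$. So \eqref{threshold} is the threshold found there. We do not treat the multidimensional extension of that theorem.
\end{remark}

\section{Conclusions}

The KL divergence bounds of \cite{SRV} follow from the divergence theorem for one explicit space-time field, the LSI and the completion of a square. The only tail information used is that the sampler has finite moments. As in \cite{SRV}, the hypotheses are placed on the solutions, and we have not derived them from conditions on the data. Such a derivation no longer has to provide two-sided Gaussian bounds. In the scalar Gaussian example, the optimal schedule has at most one switch because, for a fixed total amount of noise, the final variance is extremal only when the noise is spent first or last.

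\begin{thebibliography}{99}

\bibitem{ABV} M.~S. Albergo, N.~M. Boffi, and E.~Vanden-Eijnden. Stochastic interpolants: a unifying framework for flows and diffusions. \emph{J. Mach. Learn. Res.}, 26(209):1--80, 2025.

\bibitem{BRS} V.~I. Bogachev, M.~R\"ockner, and S.~V. Shaposhnikov. Distances between transition probabilities of diffusions and applications to nonlinear Fokker--Planck--Kolmogorov equations. \emph{J. Funct. Anal.}, 271:1262--1300, 2016.

\bibitem{CLL} H.~Chen, H.~Lee, and J.~Lu. Improved analysis of score-based generative modeling: user-friendly bounds under minimal smoothness assumptions. In \emph{ICML}, 2023.

\bibitem{CM} J.-F. Collet and F.~Malrieu. Logarithmic Sobolev inequalities for inhomogeneous Markov semigroups. \emph{ESAIM Probab. Stat.}, 12:492--504, 2008.

\bibitem{Dupuis} B.~Dupuis, T.~Farghly, M.~Haddouche, A.~Durmus, and U.~Simsekli. Tightening the score matching gap for diffusion models. arXiv:2607.04442, 2026.

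\bibitem{EH} T.~van Erven and P.~Harremo\"es. R\'enyi divergence and Kullback-Leibler divergence. \emph{IEEE Trans. Inform. Theory}, 60:3797--3820, 2014.

\bibitem{Gaffney} M.~P. Gaffney. A special Stokes's theorem for complete Riemannian manifolds. \emph{Ann. of Math.}, 60:140--145, 1954.

\bibitem{HZ} A.~Habring and M.~Zach. Forward-KL convergence of time-inhomogeneous Langevin diffusions. arXiv:2601.22349, 2026.

\bibitem{karras} T.~Karras, M.~Aittala, T.~Aila, and S.~Laine. Elucidating the design space of diffusion-based generative models. In \emph{NeurIPS}, 2022.

\bibitem{KTV} N.~B. Khelifa, R.~E. Turner, and R.~Venkataramanan. Diffusion models observe only gradients: a geometric perspective on score matching errors. arXiv:2606.06179, 2026.

\bibitem{Lee} L.~Lee. Measures of distributional similarity. In \emph{Proc. 37th Annual Meeting of the ACL}, pages 25--32, 1999.

\bibitem{LL} E.~H. Lieb and M.~Loss. \emph{Analysis}. American Mathematical Society, second edition, 2001.

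\bibitem{MMP} P.~Michel, S.~Mischler, and B.~Perthame. General relative entropy inequality: an illustration on growth models. \emph{J. Math. Pures Appl.}, 84:1235--1260, 2005.

\bibitem{Nie} S.~Nie, H.~A. Guo, C.~Lu, Y.~Zhou, C.~Zheng, and C.~Li. The blessing of randomness: SDE beats ODE in general diffusion-based image editing. In \emph{ICLR}, 2024.

\bibitem{SRV} B.~P. Schaeffer, R.~M.~S. Rosa, and G.~Valle. The effect of stochasticity in score-based diffusion sampling: a KL divergence analysis. arXiv:2506.11378, 2025.

\bibitem{song} Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon, and B.~Poole. Score-based generative modeling through stochastic differential equations. In \emph{ICLR}, 2021.

\end{thebibliography}

\appendix

\section{Additional proof: the initial time}\label{app}

The hypotheses give no uniform control of the tails as $\tau\downarrow0$. We therefore mix a small multiple of $\tilde p$ into $\bar p$, which bounds the logarithm from above.

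\begin{proof}[Proof of Lemma \ref{lemma initial}]
Let $h=\tilde p/\bar p$ and $\eta>0$. The function $q=\bar p+\eta\tilde p$ solves the continuity equation with velocity $v_\eta=(v+\eta hu)/(1+\eta h)$. With $\ell_\eta=\log(\tilde p/q)$, we have
\[
    u-v_\eta=\frac{u-v}{1+\eta h},\qquad\nabla\ell_\eta=\frac{w}{1+\eta h}.
\]
So Proposition \ref{prop balance} applies to the pair $(\tilde p,q)$. For $H_\eta:=\int\tilde p\,\ell_\eta\,dx$ and $0<\sigma<\tau$, it gives
\[
    H_\eta(\tau)-H_\eta(\sigma)=\int_\sigma^\tau E_{\tilde p_s}\Big[\frac{G_s}{(1+\eta h_s)^2}\Big]ds\leq\int_0^\tau E_{\tilde p_s}[G_s^+]\,ds .
\]
Since $\tilde p_\sigma$ has mass one,
\[
    \log\frac1\eta-H_\eta(\sigma)=\int\tilde p_\sigma\log\Big(1+\frac{\bar p_\sigma}{\eta\tilde p_\sigma}\Big)dx .
\]
The integrand is nonnegative. By Fatou's lemma, the lower limit of this integral as $\sigma\downarrow0$ is at least
\[
    \int_{\{\tilde p_0>0\}}\tilde p_0\log\frac{\bar p_0}{\eta\tilde p_0}\,dx=\log\frac1\eta-H(0).
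\]
Thus $\limsup_{\sigma\downarrow0}H_\eta(\sigma)\leq H(0)$, and so $H_\eta(\tau)\leq H(0)+\int_0^\tau E_{\tilde p_s}[G_s^+]\,ds$. Finally, $\ell_\eta$ increases to $\log h$ as $\eta\downarrow0$, so $H_\eta(\tau)\to H(\tau)$ by monotone convergence.
\end{proof}

\end{document}
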